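# Bounding the Worst-Case Memory of Exact Product-Weighted Reservoir Sampling using Power Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Product-weighted sampling draws $n$ items from a stream so that each $n$-subset has probability proportional to the product of its weights. Young, Sutton and Yang gave an exact reservoir algorithm for it that keeps $O(n)$ numbers. We ask how many bits any sampler needs, in the worst case, when the weights are integers from $1$ to $W$. Suppose that $n\to\infty$, that $W$ is superpolynomial in $n$, and that the number of items $T$ lies between a fixed polynomial in $n\log W$ and $2^{o(n)}$. For samplers that are exact on streams of every length, we prove that the optimal memory after $T$ items is $(\frac12+o(1))\,n^2\log W$ bits. A re-encoding of the original algorithm attains this. If the stream is known to stop by time $T$, the optimum is $(\frac14+o(1))\,n^2\log W$ bits, attained by a new sampler that keeps two reservoirs. Both lower bounds allow unlimited computation and randomness. By contrast, with a known horizon, total variation error $\varepsilon$ needs only $O(n\log W\log T+n\log\log(1/\varepsilon))$ bits.

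---

An agent that can keep only a few of its past observations has to learn which ones to keep. Young et al. (2018) assign each observation a learned weight, and hold a set of $n$ observations with probability proportional to the product of their weights. The product form lets them estimate gradients from the stored observations alone. They maintain this distribution exactly, using a reservoir of $n$ items and two auxiliary arrays of about $n$ numbers each.

Counted in numbers, this storage is linear in $n$. However, the arrays hold polynomials of degree up to $n$ in the weights, so they can occupy quadratically many bits. It is not clear that a sampler needs this information. It never has to report a probability, and it may keep a randomized summary from which no probability can be recovered.

In this work we show that quadratically many bits are necessary, and we find the leading constant in the range of parameters stated in the abstract. The constant depends on whether the sampler knows a bound on the length of the stream, as an agent in a finite-horizon task would. Without such a bound, the original algorithm keeps asymptotically the least possible information. With one, half of the memory can be saved, and no more.

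The two constants have a common source. The normalizer of the distribution is a function of the first $n$ power sums of the weights, and the $k$-th power sum carries about $k\log W$ bits. An unbounded future can test all of these bits, which gives $\sum_k k\approx n^2/2$. A bounded future meets the degree-$k$ statistic of the past only through its own statistic of degree $n-k$, which gives $\sum_k\min(k,n-k)\approx n^2/4$.

## 1 Related Work

In survey sampling the product-weighted distribution is called rejective or conditional Poisson sampling (Hájek, 1964; Chen et al., 1994). The closest work to ours is Young et al. (2018), whose algorithm we use in our upper bounds. The reservoir schemes of Chao (1982) and Efraimidis & Spirakis (2006) sample from different distributions. We know of no earlier memory lower bound for the product-weighted distribution that is superlinear in $n$. See Cohen et al. (2008) for a time lower bound for variance-optimal reservoirs, and Bhattacharya et al. (2014) and Draper & Saad (2026) for bounds involving space and random bits.

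Our proofs borrow several ideas. Bounding the states of a probabilistic automaton by a matrix rank goes back to Carlyle & Paz (1971). Lemma 5 is a version of the spectral bound for inner products (Chor & Goldreich, 1988). For fixed $n$, the number of power-sum vectors can be estimated from Vinogradov's mean value theorem (Bourgain et al., 2016); Lemma 1 is an elementary substitute that is uniform in $n$. The words in Lemma 3 are Prouhet–Tarry–Escott pairs (Borwein & Ingalls, 1994). Our algorithm samples from signed measures, as in Pashayan et al. (2015), and removes bias with a rare correction, as in Rhee & Glynn (2015).

## 2 Model

Throughout, $n\ge2$, $W\ge2$ and $T\ge n$. Logarithms have base 2, and all implied constants are absolute.

A *word* is a sequence $x=(w_1,\dots,w_t)$ of weights in $[W]=\{1,\dots,W\}$, and $xy$ denotes concatenation. Define

$$w(S)=\prod_{i\in S}w_i,\qquad e_k(x)=\sum_{|S|=k}w(S),\qquad p_k(x)=\sum_i w_i^k,\qquad Z(x)=e_n(x).$$

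For $t\ge n$, the target distribution on $n$-subsets of $[t]$ is

$$\nu_x(S)=w(S)/Z(x).\tag{1}$$

A *sampler* has a finite set of states $\Sigma_t$ for each time $t$, and a random initial state. It draws its next state from an arbitrary distribution determined by the time, the current state and the new weight. At each time $t\ge n$ it reports an $n$-subset of $[t]$, drawn from a distribution determined by the time and the state. Its *memory* at time $t$ is $\log|\Sigma_t|$. Thus we charge only for information carried between steps, in the worst case over inputs and random choices.

A sampler has *horizon* $T$ and *error* $\varepsilon$ if, after every word $x$ with $n\le|x|\le T$, its report is within total variation distance $\varepsilon$ of $\nu_x$. It is *exact* if $\varepsilon=0$. We allow $T=\infty$.

Newton's identities state that

$$\sum_{k\ge0}e_kz^k=\exp\Big(\sum_{k\ge1}(-1)^{k-1}p_kz^k/k\Big).\tag{2}$$

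They give a polynomial bijection of $\mathbb R^n$ between $(p_1,\dots,p_n)$ and $(e_1,\dots,e_n)$. We call either vector the *signature* of the word, and write $N_t$ for the number of signatures of words of length $t$. Power sums add under concatenation, and

$$Z(xy)=\sum_{k=0}^n e_k(x)\,e_{n-k}(y).\tag{3}$$

Equation 2 defines $e_k(p)$ for every $p\in\mathbb R^n$ and $k\le n$. If $p$ and $p'$ agree in all coordinates $k\le n/2$, expanding the exponential gives

$$e_n(p')=e_n(p)+\sum_{n/2<k\le n}\frac{(-1)^{k-1}}{k}\,(p'_k-p_k)\,e_{n-k}(p).\tag{4}$$

We use two earlier results.

**The base algorithm** (Young et al., 2018, Corollary 1.1 and Lemma 4). For arbitrary positive weights, their algorithm maintains an ordered reservoir of $n$ items whose underlying set has distribution (1). Besides these items and their weights, it keeps only the values of $e_{n-i}$ and $e_{n-i-1}$ on the items outside the first $i$ slots, for each $i$. These values are determined by the signature and the stored weights.

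**Markov's polynomial inequality.** If a real polynomial $P$ of degree at most $d$ satisfies $|P|\le M$ on an interval of length $\ell$, then $|P'|\le2d^2M/\ell$ on that interval.

## 3 Lower Bounds

For a word $x$ of length $t$ and a word $v$ of length at least $n$, let

$$A(x,v)=\frac{\Pr[\text{after }xv\text{ the sampler reports the last }n\text{ positions}]}{\text{product of the last }n\text{ weights of }v}.$$

Conditioning on the state at time $t$ factors this matrix through $\Sigma_t$. Hence, for words $xv$ within the horizon,

$$\operatorname{rank}A\le|\Sigma_t|,\qquad |A(x,v)-1/Z(xv)|\le\varepsilon.\tag{5}$$

Both lower bounds combine equation 5 with a count of signatures.

**Lemma 1.** *For $W\ge4n^2$ there is an integer $L=O(n^2\log W)$ such that, for all $t\ge2L^2$,*

$$\Big(\frac{W}{4n^2}\Big)^{n(n+1)/2}(2L)^{-n-2}\ \le\ N_t\ \le\ t^n\,W^{n(n+1)/2}.$$

*Proof.* See Appendix A.

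### 3.1 Unbounded-Horizon Case

When $v$ may be arbitrarily long, different signatures give linearly independent rows of $[1/Z(xv)]$. A randomized summary then needs as many states as the signature itself.

**Theorem 1.** *Let $W\ge n$. Every exact sampler with horizon $\infty$ has $|\Sigma_t|\ge N_t$ for all $t\ge n$. The base algorithm can be run with $|\Sigma_t|\le N_t\,(tW)^n$.*

*Proof.* See Appendix B.

### 3.2 Known-Horizon Case

With a finite horizon the matrix has finitely many columns, and its rows need not be independent. We instead construct many short suffixes that shift $Z$ by amounts independent of $x$. Linear combinations of the corresponding columns turn $1/Z$ into an arbitrary function of $Z$. Choosing a complex exponential and applying equation 3 gives a large submatrix of a tensor product of Fourier matrices.

**Theorem 2.** *There is a constant $C$ such that the following holds. If $T\ge Cn^6\log^3W$ and $0\le\varepsilon\le2^{-W^{6n}}$, then every sampler with horizon $T$ and error $\varepsilon$ has, at some time $t\le T$, memory at least*

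$$\lfloor n^2/4\rfloor\log W-Cn^2\sqrt{\log n\,\log W}.$$

*Proof.* See Appendix C.

## 4 Algorithm

We now match Theorem 2. The sampler has three parts, which use independent randomness.

**Proposals.** Round each weight $w$ down to a power $\tilde w$ of $1+1/(200n)$. Keep the histogram of the rounded weights, which determines their signature and their normalizer $\tilde Z$. Run two independent copies of the base algorithm on the rounded weights, giving sets $S_1$ and $S_2$. Store the true weights of their members as well.

**Sketch.** Keep a randomly rounded approximation of $(e_1,\dots,e_n)$ and a sign. The rounding, defined in Appendix D, gives an unbiased estimate of every polynomial in $Z$ of degree at most $D$. Put $u=1-Z/\tilde Z$, so that

$$\frac{\tilde Z}{Z}=1+\sum_{j=1}^Du^j+\frac{u^{D+1}}{1-u}.\tag{6}$$

Let $X_1$ be the sketch's estimate of the sum in equation 6.

**Guess.** Let $h=\lfloor n/2\rfloor$. Before the stream begins, draw $q=(q_1,\dots,q_h,0,\dots,0)$, with the $q_k$ independent and uniform in $[TW^k]$. There are $\Gamma=\prod_{k\le h}(TW^k)$ possible guesses. Maintain $q$, the power sums $p_1,\dots,p_h$, and the single running sum

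$$R=\sum_{i\le t}\ \sum_{k=h+1}^n\frac{(-1)^{k-1}}{k}\,w_i^k\,e_{n-k}(q).$$

If currently $p_k=q_k$ for all $k\le h$, equation 4 gives $Z=e_n(q)+R$. In that case set $X_2=\Gamma u^{D+1}/(1-u)$. Otherwise set $X_2=0$.

The sampler reports $S_1$ with probability

$$\frac{w(S_1)}{\tilde w(S_1)}\,(1+X_1+X_2)-\frac12,\tag{7}$$

and reports $S_2$ otherwise. The guess is rarely right, but the remainder it corrects is small enough that (7) is always a valid probability.

**Theorem 3.** *Let $T$ be finite.*

*(a) With $D=\lceil\log\Gamma\rceil$, the sampler is exact with horizon $T$. Its memory is at most $\frac14n^2\log W+O(n\log W\log T)$.*

*(b) Let $0<\varepsilon\le\frac14$. With the guess omitted and $D=\lceil\log(1/\varepsilon)\rceil$, the sampler has horizon $T$ and error $\varepsilon$. Its memory is $O(n\log W\log T+n\log\log(1/\varepsilon))$.*

*Proof.* See Appendix D.

**Corollary 3.1.** *Suppose $n\to\infty$, $\log W/\log n\to\infty$ and $Cn^6\log^3W\le T\le2^{o(n)}$. Among exact samplers with horizon $\infty$, the optimal memory at time $T$ is $(\frac12+o(1))\,n^2\log W$. Among exact samplers with horizon $T$, the optimal peak memory is $(\frac14+o(1))\,n^2\log W$.*

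*Proof.* The first claim follows from Theorem 1 and Lemma 1, and the second from Theorems 2 and 3(a). Every error term is $o(n^2\log W)$. ∎

The dependence on $\varepsilon$ in Theorem 3(b) also has the right order when $\varepsilon$ is very small.

**Corollary 3.2.** *Let $\lambda=\min\{n\log W,\ \log\log(1/\varepsilon)\}$. Suppose $T\ge Cn^6\log^3W$ is finite and $\lambda\ge C'n\log n$, for a large enough constant $C'$. The optimal peak memory with horizon $T$ and error $\varepsilon$ is $\Omega(n\lambda)$ and $O(n\lambda+n\log W\log T)$.*

*Proof.* For the upper bound take the better part of Theorem 3. For the lower bound restrict the weights to $[W']$, where $W'=\lfloor2^{\lambda/(6n)}\rfloor\le W$. Theorem 2 applies with $W'$ in place of $W$. For large $C'$, its second term is at most half of its first. ∎

## 5 Conclusion

In the range of Corollary 3.1, exact product-weighted sampling needs quadratically many bits in the worst case. The information kept by Young et al. (2018) is asymptotically minimal for streams of unknown length, and a known horizon saves a factor of two. These bounds do not obstruct approximate implementations, as Theorem 3(b) shows.

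Two questions remain. Our known-horizon sampler holds $2n$ items, and we do not know whether the constant $\frac14$ can be reached with a single reservoir of $n$ items. We have also not determined the leading constants when $W$ is a fixed power of $n$.

## A Proof of Lemma 1

Let $V=4n^2$. Define *nodes* by $u_1=1$ and $u_{i+1}=u_i+\max(1,\lfloor u_i/V\rfloor)$. Then $u_i=i$ for $i\le V$. Let $L(U)$ be the number of nodes that are at most $U$. Since $u_{i+1}\ge(1+\frac1{2V})u_i$, we have $L(U)=O(n^2\log U)$ for $U\ge2$.

**Lemma 2.** *If $i\ge V$ and $P$ is a real polynomial of degree at most $n$, then*

$$\sup_{[0,u_{i+1}]}|P|\le2\max_{j\le i}|P(u_j)|.$$

*Proof.* Call the supremum $M$. Every point of the interval is within $u_i/V$ of one of $u_1,\dots,u_i$. By Markov's inequality $|P'|\le2n^2M/u_{i+1}$ on the interval. Hence $M\le\max_{j\le i}|P(u_j)|+M/2$. ∎

**Proof of Lemma 1.** The upper bound holds because $p_k\in[tW^k]$.

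For the lower bound, put $L=L(W)$ and $\phi(u)=(u,u^2,\dots,u^n)$. Let $K_i$ be the convex hull of $\pm\phi(u_1),\dots,\pm\phi(u_i)$. Lemma 2 and the separating hyperplane theorem give

$$\phi(u)\in2K_i\qquad\text{for } i\ge V,\ 0\le u\le u_{i+1}.\tag{8}$$

In particular, $2K_L$ contains $\pm\phi(jW/V)$ for $j=1,\dots,V$. It therefore contains the image of $K_V$ under the map that multiplies coordinate $k$ by $(W/V)^k$. So

$$\operatorname{vol}K_L\ge2^{-n}(W/V)^{n(n+1)/2}\operatorname{vol}K_V,$$

and $\operatorname{vol}K_V>0$ by the Vandermonde determinant.

Write a point of $K_L$ as $\sum_{j\le L}c_j\phi(u_j)$ with $\sum|c_j|\le1$. Process $i=L,L-1,\dots,V+1$ in turn. Let $m_i$ be an integer nearest to the current $c_i$. By equation 8, the difference $(c_i-m_i)\phi(u_i)$ lies in $K_{i-1}$, so we can absorb it into the earlier coefficients.

Each step raises the $\ell_1$ norm of the unprocessed coefficients by at most 1, so that norm never exceeds $L$. Thus $K_L$ is covered by the translates of $LK_V$ by the vectors $\sum_{V<i\le L}m_i\phi(u_i)$ with integers $|m_i|\le L$. Comparing volumes, at least $(W/V)^{n(n+1)/2}(2L)^{-n}$ of these vectors are distinct.

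Form the word with $L+m_i$ copies of $u_i$ for each $V<i\le L$. Distinct vectors give distinct signatures, and every such word has length less than $2L^2$. At least a $1/(2L^2)$ fraction of these signatures come from words of a common length. Padding those words with ones to length $t$ keeps their signatures distinct. ∎

## B Proof of Theorem 1

For the upper bound, store the signature together with the position and weight of the item in each slot. As noted in Section 2, this determines the state of the base algorithm.

For the lower bound, choose one word $x$ of length $t$ for each signature. By equation 5, it suffices to show that the functions $v\mapsto1/Z(xv)$ are linearly independent.

By equation 3, $Z(xv)=\ell_x(f)$, where $f=(e_1(v),\dots,e_n(v))$ and

$$\ell_x(f)=f_n+e_1(x)f_{n-1}+\dots+e_{n-1}(x)f_1+e_n(x).$$

Suppose that $\sum_xc_x/Z(xv)=0$ for all $v$ of length at least $n$. Let $v$ contain $m_j\ge1$ copies of weight $j$, for $j=1,\dots,n$. The map $m\mapsto f$ extends to a polynomial bijection of $\mathbb R^n$, since it is an invertible Vandermonde map followed by equation 2. A polynomial that vanishes at all positive integer points is zero. Therefore

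$$\sum_xc_x\prod_{x'\ne x}\ell_{x'}(f)=0\qquad\text{for all }f\in\mathbb R^n.$$

The hyperplanes $\ell_x=0$ are distinct, because the $\ell_x$ are distinct and all have coefficient 1 on $f_n$. Evaluating at a point that lies on the hyperplane of $x$ and on no other gives $c_x=0$. ∎

## C Proof of Theorem 2

We need three lemmas. The first two supply the suffixes that shift $Z$, and the third bounds a rank.

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $1\le r\le n$ and $W_0=n^{\lceil C_0n/r\rceil}$. There are two words over $[W_0]$, each of length $2L(W_0)^2$, that have different signatures but the same $p_1,\dots,p_{n-r}$.*

*Proof.* Put $L_0=L(W_0)$. The $r$ largest elements of $[n]$ sum to at least $rn/2$. Hence on words of this length, $(p_1,\dots,p_{n-r})$ takes at most $(2L_0^2)^n\,W_0^{n(n+1)/2-rn/2}$ values. By Lemma 1 there are more signatures than this, provided that

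$$W_0^{rn/2}>V^{n(n+1)/2}(2L_0)^{n+2}(2L_0^2)^n.$$

The logarithm of the right side is $O(n^2\log n+n\log\log W_0)$. That of the left side is at least $\frac{C_0}4n^2\log n+\frac n4\log W_0$. Since $\log W_0\ge C_0$, the inequality holds for large $C_0$. ∎

**Lemma 4.** *Let $Q(u)$ be a nonzero real polynomial of degree at most $n$ that is divisible by $u^m$, where $m\ge1$. Let $U\ge8n^4$. Then $Q(u_1),\dots,Q(u_{L(U)})$ have at least $\frac12\big(U/(8n^4)\big)^m$ distinct subset sums.*

*Proof.* Let $M=\sup_{[0,U]}|Q|$. Repeated use of Markov's inequality gives $|Q^{(k)}(0)|\le(2n^2/U)^kM$. By Taylor's formula,

$$b_0:=\max_{j\le V}|Q(u_j)|\le M\sum_{k\ge m}\frac{(8n^4/U)^k}{k!}\le2M\,(8n^4/U)^m.$$

Also $b_0>0$, because $V>n$.

Let $b_0<b_1<\dots<b_s$ be the values taken by $\max_{j\le i}|Q(u_j)|$ for $V\le i\le L(U)$. Lemma 2 gives $b_{j+1}\le2b_j$ and $M\le2b_s$. Greedy subtraction of $b_s,\dots,b_0$ therefore reduces any number in $[0,2b_s)$ to one in $[0,b_0)$. So the $b_j$ have at least $2b_s/b_0\ge M/b_0$ distinct subset sums.

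Each $b_j$ is the value of $\pm Q$ at a different node. Changing the sign of a term only translates the set of subset sums, so the claim follows. ∎

**Lemma 5.** *Let $B\ge2$ be an integer, let $\mathcal B=\prod_{k=1}^n\{0,\dots,B^k-1\}$, and let $\zeta$ be a primitive root of unity of order $B^{\lfloor n/2\rfloor}$. For $e,f\in\mathcal B$, put $e_0=f_0=1$ and*

$$F(e,f)=\zeta^{\sum_{k=0}^ne_kf_{n-k}}.$$

*If $\mathcal X,\mathcal Y\subseteq\mathcal B$ and a matrix $G$ on $\mathcal X\times\mathcal Y$ is within $\frac12$ of $F$ in every entry, then*

$$\operatorname{rank}G\ge\frac{|\mathcal X|\,|\mathcal Y|}{9\,|\mathcal B|^2}\,B^{\lfloor n^2/4\rfloor}.$$

*Proof.* The matrix $F$ is the tensor product of the column $(\zeta^{e_n})$, the row $(\zeta^{f_n})$, and the $B^k\times B^{n-k}$ matrices $F_k=(\zeta^{ab})_{a,b}$ for $1\le k<n$.

Modulo the order of $\zeta$, the indices on the shorter side of $F_k$ are distinct, and those on the longer side cover all residues equally often. Orthogonality of characters gives the operator norm $\|F_k\|^2=B^{n-\min(k,n-k)}$. Since $\sum_k\min(k,n-k)=\lfloor n^2/4\rfloor$, we get

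$$\|F\|^2=|\mathcal B|^2B^{-\lfloor n^2/4\rfloor}.$$

Let $N=|\mathcal X||\mathcal Y|$. The inner product of $G$ with the restriction of $F$ has real part at least $N/2$. It is at most $\|F\|$ times the sum of the singular values of $G$. That sum is at most $\sqrt{\operatorname{rank}G}$ times the Frobenius norm of $G$, which is at most $\frac32\sqrt N$. Hence $\operatorname{rank}G\ge N/(9\|F\|^2)$. ∎

**Proof of Theorem 2.** Let $\delta=\sqrt{\log n/\log W}$. We may assume that $\delta$ is below a small absolute constant, since otherwise the bound is trivial for large $C$. Both $\log n$ and $\log\log W$ are $O(\delta\log W)$.

*Step 1: the words.* Apply Lemma 3 with $r=\lceil\delta n\rceil$ to obtain words $a$ and $a'$. Then $r-1<\delta n<n/2$ and $\log W_0=O(\delta\log W)$. Put $U=\lfloor W/W_0\rfloor$, which is at least $8n^4$.

For $J\subseteq[L(U)]$, define a word $g_J$ with $L(U)$ blocks. Block $j$ is $a'$ if $j\in J$ and $a$ otherwise, with every weight multiplied by $u_j$. All these words have the same length, and their weights lie in $[W]$.

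Let $t=2L(W)^2$, and let $Y$ contain one word of length $t$ for each signature. We use inputs $xyg_J$ with $x,y\in Y$. Their common length is $\tau=O(n^6\log^3W)$, so $\tau\le T$ for large $C$.

Put $B=2\tau W$. Every word of length at most $\tau$ has $e_k<B^k$ for $k\ge1$. Moreover $\log B=(1+O(\delta))\log W$, and in particular $B\le W^2$. With $\mathcal B$ as in Lemma 5, Lemma 1 gives

$$|Y|\ge|\mathcal B|\,W^{-O(\delta n^2)}.\tag{9}$$

*Step 2: restricting the rows.* Let $H=\frac12\big(U/(8n^4)\big)^{n-r+1}$, so that $B^n/H=W^{O(\delta n)}$. For each $k\in[n]$, split $[0,B^k)$ into at most $\lceil nB^n/H\rceil$ half-open intervals of length at most $HB^{k-n}/n$.

Classify the words $x\in Y$ by the exact values of $e_1(x),\dots,e_{r-1}(x)$ and by the interval containing each $e_k(x)$. There are at most $B^{n(r-1)}\lceil nB^n/H\rceil^n=W^{O(\delta n^2)}$ classes. A largest class $X$ therefore satisfies

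$$|X|\ge|\mathcal B|\,W^{-O(\delta n^2)}.\tag{10}$$

Fix $y\in Y$. By equation 3, any two of the integers $Z(xyg_\emptyset)$ with $x\in X$ differ by less than $\sum_{k=1}^n(HB^{k-n}/n)B^{n-k}=H$. Call their distinct values $z_1,\dots,z_M$. Then $M\le\lceil H\rceil$.

*Step 3: shifting the normalizer.* Let $\gamma_k=p_k(a')-p_k(a)$. Replacing $g_\emptyset$ by $g_J$ adds $\gamma_k\sum_{j\in J}u_j^k$ to $p_k$. This change is zero for $k\le n-r$, which includes all $k\le n/2$. Equation 4 gives

$$Z(xyg_J)=Z(xyg_\emptyset)+\sum_{j\in J}Q(u_j),\qquad Q(u)=\sum_{k=n-r+1}^n\frac{(-1)^{k-1}}k\,\gamma_k\,e_{n-k}(xyg_\emptyset)\,u^k.$$

The polynomial $Q$ depends on $x$ only through $e_1(x),\dots,e_{r-1}(x)$, so it is the same for all $x\in X$. It is nonzero, because some $\gamma_k$ is nonzero and every $e_{n-k}(xyg_\emptyset)$ is positive. By Lemma 4 there are sets $J_1,\dots,J_M$ whose shifts $c_l=\sum_{j\in J_l}Q(u_j)$ are distinct.

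*Step 4: combining columns.* The Cauchy matrix $[1/(z_i+c_l)]_{i,l}$ is nonsingular. So there are complex numbers $\alpha_1,\dots,\alpha_M$ with

$$\sum_l\frac{\alpha_l}{Z(xyg_{J_l})}=\zeta^{Z(xyg_\emptyset)}\qquad\text{for all }x\in X.\tag{11}$$

The entries of this matrix are reciprocals of integers in $[B^n]$, so its determinant has modulus at least $B^{-nM^2}$. Cramer's rule and $M\le B^n$ give

$$\sum_l|\alpha_l|\le M\cdot M!\cdot B^{nM^2}\le B^{3nM^2}\le2^{B^{3n}-1}\le2^{W^{6n}-1}.$$

Carry out Steps 3 and 4 for each $y\in Y$, and set $G(x,y)=\sum_l\alpha_lA(x,yg_{J_l})$ for $x\in X$. The columns of $G$ are linear combinations of columns of $A$, so $\operatorname{rank}G\le|\Sigma_t|$. By equations 5 and 11 and the bound on $\varepsilon$, each entry $G(x,y)$ is within $\frac12$ of $\zeta^{Z(xyg_\emptyset)}$.

*Step 5: the rank.* The words $x\in X$ have distinct signatures, and so do the words $yg_\emptyset$ with $y\in Y$. By equation 3, Lemma 5 applies to $G$. Together with equations 9 and 10, it gives

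$$\log|\Sigma_t|\ge\lfloor n^2/4\rfloor\log W-O(\delta n^2\log W).$$

Since $\delta\log W=\sqrt{\log n\log W}$, this is the claimed bound. ∎

## D Proof of Theorem 3

We first construct the sketch. Put

$$\beta=\frac1{200T},\qquad\eta=\frac1{2nT},\qquad\kappa=\frac{\beta\eta}{8D^2}.$$

The *grid* consists of 0 and the integer powers of $1+\kappa$.

**Lemma 6.** *For every real $s\ge0$ there is a random pair $(g,\sigma)$, where $g$ is a grid point in $[s,(1+\beta)s]$ and $\sigma\in\{-1,0,1\}$, such that*

$$E[(1+\eta)\,\sigma P(g)]=P(s)$$

*for every real polynomial $P$ of degree at most $D$.*

*Proof.* Suppose $s>0$, and let $I=[s,(1+\beta)s]$. Every point of $I$ is within $2\kappa s$ of a grid point in $I$. Let $M=\sup_I|P|$, and let $M'$ be the maximum of $|P|$ over the grid points in $I$. Markov's inequality gives

$$M\le M'+2\kappa s\cdot\frac{2D^2M}{\beta s}=M'+\frac{\eta M}2.$$

Hence $|P(s)|\le(1+\eta)M'$. By the duality of $\ell_\infty$ and $\ell_1$, there are reals $\mu_g$, indexed by the grid points in $I$, with $\sum|\mu_g|\le1+\eta$ and $\sum\mu_gP(g)=P(s)$ for all such $P$. For $s=0$, take $\mu_0=1$.

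Choose $(g,\operatorname{sign}\mu_g)$ with probability $|\mu_g|/(1+\eta)$. With the remaining probability, choose any grid point in the interval and $\sigma=0$. ∎

The sketch holds a vector $\hat e=(\hat e_1,\dots,\hat e_n)$, initially zero, and a sign $\xi$, initially 1. Put $\hat e_0=1$. When weight $w$ arrives, the sketch computes $\hat e_k+w\hat e_{k-1}$ for every $k\in[n]$. It rounds these $n$ numbers independently by Lemma 6 to obtain the new $\hat e$, and multiplies $\xi$ by the $n$ resulting signs.

**Lemma 7.** *After a word $x$ of length $t\le T$, we always have $e_k(x)\le\hat e_k\le1.01\,e_k(x)$. For every real polynomial $P$ in $n$ variables of total degree at most $D$,*

$$E\big[(1+\eta)^{nt}\,\xi\,P(\hat e)\big]=P(e_1(x),\dots,e_n(x)).$$

*Proof.* The exact values obey the same update $e_k\mapsto e_k+we_{k-1}$, without rounding. Its coefficients are nonnegative, so induction gives $e_k\le\hat e_k\le(1+\beta)^te_k\le1.01\,e_k$.

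For the identity, call the affine update map $\Phi_w$, and condition on the sketch before a step. Applying Lemma 6 to each coordinate of each monomial gives

$$E\big[(1+\eta)^n\xi_{\rm new}P(\hat e_{\rm new})\big]=\xi_{\rm old}\,P(\Phi_w\hat e_{\rm old}).$$

The polynomial $P\circ\Phi_w$ again has total degree at most $D$, so the identity follows by induction on $t$. ∎

**Proof of Theorem 3.** Fix a word $x$ of length $t$, with $n\le t\le T$. Let $\rho(S)=w(S)/\tilde w(S)$ and $\tilde\nu(S)=\tilde w(S)/\tilde Z$. Both $\rho(S)$ and $Z/\tilde Z$ lie in $[1,1.01]$, so $-0.01\le u\le0$. The sketch's estimate is

$$X_1=(1+\eta)^{nt}\,\xi\sum_{j=1}^D(1-\hat e_n/\tilde Z)^j.$$

*Validity.* We have $(1+\eta)^{nt}<2$ and $1\le\hat e_n/\tilde Z\le1.01^2$, so $|X_1|\le0.05$. In part (a), $|X_2|\le\Gamma\cdot100^{-D-1}\le0.01$. In part (b), $X_2=0$. Hence (7) always lies in $[0,1]$.

*Distribution.* The input determines $\tilde Z$, so Lemma 7 gives $E[X_1]=\sum_{j=1}^Du^j$. Write

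$$E[1+X_1+X_2]=\tilde Z/Z+b.$$

In part (a), exactly one of the $\Gamma$ guesses is right at time $t$, so equation 6 gives $b=0$. In part (b), it gives $|b|\le100^{-D-1}\le\varepsilon$.

The sets $S_1$ and $S_2$ have law $\tilde\nu$, and are independent of each other and of $(X_1,X_2)$. Since $E[\rho(S_1)]=Z/\tilde Z$, the sampler reports $S$ with probability

$$\tilde\nu(S)\Big[\rho(S)\Big(\frac{\tilde Z}Z+b\Big)-\frac12\Big]+\tilde\nu(S)\Big[\frac12-\frac{bZ}{\tilde Z}\Big]=\nu_x(S)+b\,\tilde\nu(S)\Big(\rho(S)-\frac Z{\tilde Z}\Big).$$

Its total variation error is therefore at most $|b|$.

*Memory of the proposals.* The histogram has $O(n\log W)$ counters, each at most $T$. The two reservoirs take $O(n\log(TW))$ bits. Together they take $O(n\log W\log T)$ bits.

*Memory of the sketch.* Each coordinate is zero or a grid point in $[1,1.01(TW)^n]$. There are $O(n\log(TW)/\kappa)$ such points, so the sketch takes $O(n\log(TD\log W))$ bits. This proves part (b). In part (a) we have $D=O(n^2\log(TW))$, so the sketch takes $O(n\log W\log T)$ bits.

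*Memory of the guess.* The vector $q$ and the sums $p_1,\dots,p_h$ take at most

$$2\sum_{k\le h}\log(TW^k+1)\le\tfrac14n^2\log W+O(n\log(TW))$$

bits. By equation 2, $j!\,e_j(q)$ is an integer. Since $0\le q_k\le(TW)^k$, comparison with the series $1/(1-TWz)$ gives $|e_j(q)|\le(TW)^j$. For $k>n/2$, the product $k\,(n-k)!$ divides $n!$. Thus $n!\,R$ is an integer of absolute value at most $n!\,n\,(TW)^n$, and storing it takes $O(n\log(TW))$ bits. Adding the three parts proves part (a). ∎
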